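# A SHORT PROOF OF BELLMAN'S THEOREM FOR WEIGHTED BOUNDED RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider deterministic programs with continuous compact-valued constraints and a continuous, monotone, Lipschitz aggregator. One-stage returns are bounded in absolute value by a continuous weight whose growth is dominated by discounting. We give a short proof of Durán's theorem for this class. The return function and the value function are the only weighted bounded fixed points of their operators, both are continuous, and, for strictly increasing aggregators, Bellman's equation characterizes optimal programs. The proof combines one geometric series with one commutation identity, and needs neither a fixed point theorem nor a verification theorem. If growth is controlled only over several stages, the results hold for an enlarged weight and can fail for the original one.

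**Keywords:** Dynamic Programming, Recursive Utility, Weighted Norms, Principle of Optimality.

**JEL classification:** C61

## 1. Introduction

Returns in growth models are often unbounded. Building on Boyd (1990), Durán (1997) showed that the usual theory survives when returns are dominated by a weight that grows more slowly than the future is discounted. His theorem consists of his Propositions 3.1 and 3.2 and the statement following them. These concern the return function, the value function and the principle of optimality, respectively.

The established proof solves two fixed point problems, one for total returns and one for Bellman's equation. It then verifies that the second solution is the value function. We show that the second problem and the verification can both be omitted. The only external result we use is the maximum theorem, applied to one-stage problems.

We first explain the idea. Section 2 sets up the model and proves the identity behind the argument. Section 3 proves the theorem, and section 4 reduces the $M$-stage case to it. Section 5 compares the proof with earlier ones and credits its ingredients.

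### 1.1. Maximizing last

The recursion operator $R$ evaluates a program from its first action and the value assigned to its continuation. It involves no optimization. Let $S$ take the supremum over all programs that start at a given state, and let $T$ be Bellman's operator. Then

$$SR=TS.$$

Thus $S$ sends orbits of $R$ to orbits of $T$, and fixed points to fixed points. The value function is by definition the image under $S$ of the return function, so there is nothing left to identify.

### 1.2. What the weight does

It remains to pass a limit through $S$. A weight that depends only on the initial state is constant on each set over which $S$ maximizes. Weighted convergence is therefore uniform on each such set, and survives maximization at the same rate.

## 2. Programs and their suprema

### 2.1. The model

Let $X\subset\mathbb R^n$ and $A\subset\mathbb R^m$. The correspondence $\Gamma:X\to X$, with graph $H$, gives the feasible next states, and $\Omega:H\to A$ gives the admissible actions. Both are continuous, with nonempty compact values. Put $D=\Omega(H)$.

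A *program* is a sequence $z=(x_t,a_t)_{t\ge0}$ with $x_{t+1}\in\Gamma(x_t)$ and $a_t\in\Omega(x_t,x_{t+1})$ for all $t$. Write $Z$ for the set of programs, $Z(x)$ for the nonempty set of those with $x_0=x$, and $\sigma$ for the shift. Let $\Sigma$ be the set of action sequences $\mathbf a=(a_t)$ of programs. A function on $\Sigma$ is regarded as a function on $Z$ that ignores the states. A function $f$ on $X$ gives the function $\hat f(z)=f(x_0)$ on $Z$.

Let $\Lambda\subset\mathbb R$ be closed and contain $0$. The aggregator $W:D\times\Lambda\to\Lambda$ is continuous, and nondecreasing in its second argument. (Durán allows $\pm\infty\in\Lambda$ but requires $W$ to be finite at finite arguments. Since weighted bounded functions are finite, deleting these points loses nothing.)

For $\Lambda$-valued functions $F$ on $Z$ and $f$ on $X$, define

$$RF(z)=W(a_0,F(\sigma z)),\qquad SF(x)=\sup_{z\in Z(x)}F(z),$$

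$$Tf(x)=\sup_{y\in\Gamma(x)}\ \sup_{a\in\Omega(x,y)}W(a,f(y)).$$

Functions to which these operators are applied are always understood to be $\Lambda$-valued. The *return function* and the *value function* are

$$U=\lim_{N\to\infty}R^N0,\qquad v=SU.$$

The limit is pointwise, and it depends only on actions. Its existence is proved below. A program $z$ is *optimal* if $U(z)=v(x_0)$.

We use Berge's maximum theorem (Aliprantis and Border 2006, Theorem 17.31) in the following form. *Let $C$ be a continuous correspondence between metric spaces with nonempty compact values, and let $g$ be a continuous real function on its graph. Then $\max_{q\in C(p)}g(p,q)$ is attained and is continuous in $p$.* Applied to $\Omega$ and then to $\Gamma$, it shows that for continuous $f$ the suprema in $Tf$ are attained and $Tf$ is continuous.

### 2.2. The commutation identity

**Lemma 2.1.** *If $F$ is bounded on each $Z(x)$, then $SF$ is $\Lambda$-valued and $SRF=TSF$.*

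**Proof.** Since $\Lambda$ is closed, $SF(y)\in\Lambda$. Since $W(a,\cdot)$ is nondecreasing and continuous,

$$\sup_{z'\in Z(y)}W(a,F(z'))=W(a,SF(y)).$$

A program from $x$ is exactly a choice of $y\in\Gamma(x)$ and $a\in\Omega(x,y)$ followed by some $z'\in Z(y)$. Taking suprema over $y$ and $a$ therefore gives $SRF(x)$ on the left and $TSF(x)$ on the right. Q.E.D.

## 3. Returns under a growth bound

The hypotheses are Durán's.

**(B1)** There are a continuous $\varphi>0$ on $D$ and a constant $K$ with $|W(a,0)|\le K\varphi(a)$ for all $a\in D$.

**(B2)** For some $\delta>0$ we have $|W(a,\lambda)-W(a,\mu)|\le\delta|\lambda-\mu|$ for all $a,\lambda,\mu$. There are a continuous $\psi$ on $X$ and $\alpha\in(0,1)$ such that $\varphi(a_t)\le\psi(x_t)$ along every program, and

$$\delta\psi(y)\le\alpha\psi(x)\quad\text{for all }x\in X,\ y\in\Gamma(x).\tag{3.1}$$

For a positive function $w$, put $\|F\|_w=\sup|F|/w$, and call $F$ *$w$-bounded* if this is finite.

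### 3.1. Convergence along programs

Call $w:Z\to(0,\infty)$ a *weight of rate* $\theta\in(0,1)$ if

$$\varphi(a_0)\le w(z)\quad\text{and}\quad\delta w(\sigma z)\le\theta w(z)\qquad\text{for all }z\in Z.$$

By (B2), $\hat\psi$ is a weight of rate $\alpha$.

Durán's statement about $U$ uses a second weight. Fix any $\varsigma\in(\delta,\delta/\alpha)$ and let $\Psi(\mathbf a)=\sum_{t\ge0}\varsigma^t\varphi(a_t)$. The series converges because $\varphi(a_t)\le(\alpha/\delta)^t\psi(x_0)$. Since $\Psi(\mathbf a)=\varphi(a_0)+\varsigma\Psi(\sigma\mathbf a)$, this is a weight of rate $\delta/\varsigma$. Give $\Sigma$ the coarsest topology that contains the product topology and makes $\Psi$ continuous.

**Lemma 3.1.** *Assume (B1) and (B2), and let $w$ be a weight of rate $\theta$. Then $U$ exists, is $\Lambda$-valued and $w$-bounded, and satisfies $RU=U$. For all $w$-bounded $F,G$ and all $N$,*

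$$\|R^NF-R^NG\|_w\le\theta^N\|F-G\|_w.\tag{3.2}$$

*In particular, the functions $R^NF$ are $w$-bounded and converge to $U$ in the $w$-norm.*

**Proof.** We have

$$|RF(z)-RG(z)|\le\delta|F(\sigma z)-G(\sigma z)|\le\theta\|F-G\|_w\,w(z),$$

and (3.2) follows by iteration. Taking $F=R0$ and $G=0$ gives $|R^{N+1}0-R^N0|\le K\theta^Nw$. Hence each real sequence $R^N0(z)$ converges, its limit lies in $\Lambda$, and $|U|\le Kw/(1-\theta)$. Letting $N\to\infty$ in $R^{N+1}0(z)=W(a_0,R^N0(\sigma z))$ gives $RU=U$. The last assertion is (3.2) with $G=U$. Q.E.D.

### 3.2. Returns, values and optimal programs

The next three propositions make up Durán's theorem. Uniqueness is obtained among all weighted bounded functions, continuous or not.

**Proposition 3.2.** *Under (B1) and (B2), $U$ is continuous on $\Sigma$ and is the only $\Psi$-bounded fixed point of $R$. Moreover, $\|R^NV-U\|_\Psi\to0$ for every $\Psi$-bounded $V$ on $\Sigma$.*

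**Proof.** Lemma 3.1 with $w=\Psi$ gives everything except continuity. Each $R^N0$ is a continuous function of finitely many actions. Since $\Psi$ is continuous, $R^N0\to U$ locally uniformly. Q.E.D.

**Proposition 3.3.** *Under (B1) and (B2), $v$ is continuous and is the only $\psi$-bounded fixed point of $T$. For every $\psi$-bounded $f$,*

$$\|T^Nf-v\|_\psi\le\alpha^N\|f-v\|_\psi.\tag{3.3}$$

**Proof.** Take $w=\hat\psi$. This weight is constant on each $Z(x)$. So Lemma 2.1 applies to every $w$-bounded function, and $\|SF-SG\|_\psi\le\|F-G\|_w$ for any two of them. In particular $v=SU$ is $\psi$-bounded, and

$$Tv=TSU=SRU=SU=v.$$

Since $f=S\hat f$, repeated use of Lemma 2.1 gives $T^Nf=SR^N\hat f$. Likewise $v=T^Nv=SR^N\hat v$. Hence

$$\|T^Nf-v\|_\psi\le\|R^N\hat f-R^N\hat v\|_w\le\alpha^N\|f-v\|_\psi,$$

which also proves uniqueness. Finally, each $T^N0$ is continuous by the maximum theorem. Since $\psi$ is continuous, $T^N0\to v$ locally uniformly. Q.E.D.

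**Proposition 3.4.** *Under (B1) and (B2), from every state there is a program satisfying*

$$v(x_t)=W(a_t,v(x_{t+1}))\quad\text{for all }t\ge0,\tag{3.4}$$

*and every such program is optimal. If $W$ is strictly increasing in its second argument, every optimal program satisfies (3.4).*

**Proof.** The suprema in $v=Tv$ are attained, and choosing maximizers stage by stage gives (3.4). If $z$ satisfies (3.4), then $R^N\hat v(z)=v(x_0)$ for all $N$. The left side tends to $U(z)$ by Lemma 3.1, so $z$ is optimal.

Conversely, if $z$ is optimal, then

$$v(x_0)=W(a_0,U(\sigma z))\le W(a_0,v(x_1))\le Tv(x_0)=v(x_0).$$

This gives (3.4) at $t=0$. Strict monotonicity forces $U(\sigma z)=v(x_1)$, so $\sigma z$ is optimal and the argument repeats. Q.E.D.

The bounded theory is the special case $\varphi=\psi=1$ and $\alpha=\delta<1$.

### 3.3. The case of a flat aggregator

Durán assumes an "increasing" aggregator. For the converse in Proposition 3.4, and only there, the word has to be read strictly.

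Take a single state, $D=[0,1]$, $\Lambda=\mathbb R$ and $W(a,\lambda)=a$. Then (B1) and (B2) hold with $\varphi=\psi=1$ and $\delta=\alpha=1/2$, and $v=1$. The action sequence $(1,0,0,\dots)$ is optimal but violates (3.4) at $t=1$.

## 4. Growth bounded over $M$ stages

Durán also considers the following relaxation.

**(C2)** As (B2), with (3.1) replaced by this requirement: for some integer $M\ge1$, we have $\delta^M\psi(x_M)\le\alpha\psi(x_0)$ along every program.

### 4.1. Changing the weight

No new convergence argument is needed. Put

$$\theta=\alpha^{1/M},\qquad Pg(x)=\frac\delta\theta\max_{y\in\Gamma(x)}g(y),\qquad h=\max\{\psi,P\psi,\dots,P^{M-1}\psi\}.$$

**Proposition 4.1.** *Under (B1) and (C2), Propositions 3.2–3.4 hold with $(h,\theta)$ in place of $(\psi,\alpha)$. In particular, no $\psi$-bounded function other than $v$ is fixed by $T$.*

*If in addition $\psi(y)/\psi(x)$ is bounded on $H$, then $v$ is $\psi$-bounded and $\|T^Nf-v\|_\psi\to0$ for every $\psi$-bounded $f$.*

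**Proof.** The function $h$ is continuous by the maximum theorem, and $h\ge\psi$. Condition (C2) says that $P^M\psi\le\psi$. Therefore

$$Ph=\max\{P\psi,\dots,P^M\psi\}\le h,$$

which is (3.1) for $(h,\theta)$. So (B2) holds for this pair, and every $\psi$-bounded function is $h$-bounded.

Under the additional hypothesis, $P\psi\le\gamma\psi$ for some $\gamma\ge1$. Then $\psi\le h\le\gamma^{M-1}\psi$, and the two norms are equivalent. Q.E.D.

### 4.2. A program with one large step

Section 4.1 of Durán (1997) asserts that the additional hypothesis follows from (C2). It does not, and without it $v$ need not be $\psi$-bounded.

Write $x^\pm=\max\{\pm x,0\}$. Let $X=\Lambda=\mathbb R$ and $0<\delta<1$, and set

$$\Gamma(x)=\{x^-\},\qquad\Omega(x,y)=\{x^+\},\qquad W(a,\lambda)=a+\delta\lambda.$$

Take $\varphi(a)=1+a$ and $\psi(x)=1+x^+$. Every program has $x_2=0$, so (B1) and (C2) hold with $M=2$ and $\alpha=\delta^2$. However, $v(x)=x^++\delta x^-$, and $v(x)/\psi(x)=\delta|x|$ for $x<0$. By Proposition 4.1, $T$ has no $\psi$-bounded fixed point at all.

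## 5. Some remarks on earlier work

The theorem is Durán's, and the ingredients of our proof are classical. What we offer is their arrangement, together with the two qualifications in sections 3.3 and 4.2. Like the original theorem, it covers neither stochastic transitions nor one-stage returns equal to $-\infty$.

### 5.1. Contraction proofs

Durán constructs two complete spaces of continuous functions, shows that $R$ and $T$ preserve and contract them, and applies Banach's theorem twice. To identify the fixed point of $T$ and to characterize optimal plans, he refers to the arguments of Theorems 4.3 and 4.4 in Stokey and Lucas (1989). For $M$ stages he repeats the contraction argument with $T^M$.

Later treatments cover stochastic models and more general discounting, but keep this outline. Bäuerle, Jaśkiewicz and Nowak (2020, Lemma 5.3 and Theorem 5.1) construct returns by a Cauchy estimate. They then apply a fixed point theorem to $T$, select a policy, apply the theorem again to that policy's operator, and compare with every other policy. Bertsekas (2022, chapter 2) and Peng, Stachurski and Yeh (2026) also obtain a fixed point of $T$ by contraction and relate it to policy values.

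Of these steps we retain only the construction of returns. Lemma 2.1 replaces both the existence proof for Bellman's equation and the identification of its solution. No completeness of a function space is invoked, and no separate Lipschitz estimate for $T$ is made.

### 5.2. Order-theoretic proofs

Streufert (1990), Kamihigashi (2014) and Bich, Drugeon and Morhaim (2018) avoid Banach's theorem by using monotonicity and limit conditions on upper and lower bounds. To reach the present theorem that way, one must construct the bounds and check the limit conditions, which takes an estimate like (3.2). One must then still establish convergence in the weighted norm. Once (3.2) is available, Lemma 2.1 makes the bounds unnecessary.

Closest in spirit is the result of Bloise, Le Van and Vailakis (2024), obtained from Tarski's theorem, that multiple values of a recursive program arise only from multiple recursive utilities.

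### 5.3. Sources of the ingredients

Weighted norms in dynamic programming go back at least to Wessels (1977). Lemma 3.1 is essentially Boyd's (1990) existence theorem, proved pointwise with the geometric series from Banach's own argument.

The interchange in Lemma 2.1 is Bellman's principle in the monotone form associated with Mitten (1964). For $F=U$ and additive returns it is Theorem 4.2 of Stokey and Lucas (1989). For $F=R^N\hat f$ it is backward induction, as in Bertsekas and Shreve (1978, chapter 3). The saving comes from stating it once for arbitrary $F$, so that it carries both the fixed point and the convergence from $R$ to $T$. Transfers of this kind between conjugate Bellman operators appear in Sargent and Stachurski (2024, chapter 9).

The converse in Proposition 3.4 is the usual argument. Trading an $M$-stage bound for a one-stage bound by changing the weight is also a known device; see van Nunen and Wessels (1978) and Peng, Stachurski and Yeh (2026, Lemma 3.6).
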